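# Adaptive Finite Elements for Control Constrained Problems: Error Reduction by a Factor Independent of the Control Cost in All but Boundedly Many Steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study adaptive finite elements for the distributed control of the Poisson equation on a Lipschitz polytope in $\mathbb R^n$, $n=2,3$, with control cost $0<\alpha\le1$ and a pointwise upper bound of class $H^1$ on the control. State and co-state are piecewise affine, the control is piecewise constant, and the discrete problems are solved exactly. Elements selected by a bulk criterion are bisected until each of their faces contains a new interior vertex.

We prove that an error quantity, equivalent to the squared total error up to powers of $\alpha$, never increases and is reduced by a fixed factor in all but at most $C\alpha^{-n/2}(1+|\ln\alpha|)$ steps. This count refers to an $\alpha$-weighted residual estimator; without the weight, the exponent is $-n$. Neither the factor nor $C$ depends on $\alpha$ or on the data. We need no fine initial mesh, no strict complementarity, and no hypothesis on the active set. For greedy marking with any bulk parameter below one, we also prove optimal rates. The bound on the number of elements needed to reach a given estimator tolerance consists of the term of optimal order, with a constant independent of $\alpha$, and an additive power of $1/\alpha$.

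**Mathematics Subject Classification (2020).** Primary 65N30; Secondary 49M25, 65N12, 65N50.

**Keywords.** Optimal control, control constraints, adaptive finite elements, error reduction, coarse initial meshes, optimal rates.

## 1. Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded Lipschitz polytope. Given $f,y^d\in L^2(\Omega)$, $\psi\in H^1(\Omega)$ and $0<\alpha\le1$, we are concerned with the problem

$$
\begin{aligned}
&\text{minimize}\quad \tfrac12\|y-y^d\|_0^2+\tfrac\alpha2\|u\|_0^2\quad\text{over }(y,u)\in H_0^1(\Omega)\times L^2(\Omega),\\
&\text{subject to}\quad-\Delta y=f+u,\qquad u\le\psi\ \text{ a.e. in }\Omega .
\end{aligned}\tag{1.1}
$$

We write $\|\cdot\|_{0,D}$ for the $L^2$-norm and $|\cdot|_{1,D}$ for the $H^1$-seminorm on $D$, and we omit $D=\Omega$. Let $a(v,w):=(\nabla v,\nabla w)_0$, and let $S:L^2(\Omega)\to H^1_0(\Omega)$ be the solution operator of the Poisson problem. The unique solution of (1.1), its co-state $p$ and its co-control $\sigma$ are characterized by (cf. [23])

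$$
y=S(f+u),\qquad p=S(y^d-y),\qquad u=\min(\psi,p/\alpha),\qquad\sigma=p-\alpha u. \tag{1.2}
$$

We approximate (1.2) on meshes generated by the loop

$$
\text{SOLVE}\to\text{ESTIMATE}\to\text{MARK}\to\text{REFINE}. \tag{1.3}
$$

For the Poisson problem, error reduction for (1.3) goes back to [8, 25], and optimal rates to [2, 27, 4]. Diening and Storn [6] recently obtained optimal rates for every bulk parameter below one.

For control constrained problems, residual estimators were analyzed in [24, 18, 20]. The first convergence analysis of (1.3) is due to Gaevskaya, Hoppe, Iliash and Kieweg [13]. They show square summability of the errors in two dimensions. They assume geometric decay of the data oscillations and of a term involving $\nabla p$, and they use that the maximal mesh size eventually becomes small. Their asymptotic error reduction property requires, in addition, strict complementarity, non-degeneracy of the discrete problems, density of the control spaces, and extra refinement and a decay hypothesis near the free boundary.

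Kohls, Kreuzer, Rösch and Siebert [19] proved convergence without such hypotheses, but without a rate. Gong and Yan [16] proved contraction and optimal rates for the variational discretization, provided the initial mesh is sufficiently fine. Piecewise constant controls under an integral constraint are treated in [21]. A fine initial mesh and $\alpha$-dependent constants also occur in recent work such as [7].

Two general techniques avoid a fine initial mesh. Compactness arguments [11, 1] give linear convergence from some index on, but no bound for that index. Relaxed quasi-orthogonality [10, 12] gives linear convergence with a factor that depends on the stability constants of the problem. For (1.2), these constants deteriorate as $\alpha\to0$ (cf. [15]).

We show that a small control cost can only delay the error reduction, and we bound the delay. Our results concern the loop specified in Section 3, with exact solves and an arbitrarily coarse initial mesh that is admissibly labelled for bisection.

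* **Error reduction (Theorem 6.1).** The error quantity $\Delta_\ell$ defined in (3.4) is nonincreasing. Outside an exceptional set of steps, it satisfies $\Delta_{\ell+1}\le\rho\Delta_\ell$ and is equivalent to the squared estimator. Both $\rho<1$ and the equivalence constants are independent of $\alpha$ and of the data. There are $O(\alpha^{-n/2}(1+|\ln\alpha|))$ exceptional steps for a weighted estimator, and $O(\alpha^{-n}(1+|\ln\alpha|))$ for the unweighted one.
* **Optimal rates (Theorem 7.2).** With greedy marking and any bulk parameter below one, the estimator falls below $\varepsilon$ on a mesh with at most $C_s((A_s/\varepsilon)^{1/s}+\alpha^{-\gamma})$ elements. Here $A_s$ measures the approximability of the solution at rate $s$, while $C_s$ and $\gamma$ are independent of $\alpha$ and of the data.

The hypotheses of [13] listed above are not needed. We do require a new vertex inside each face of a marked element, which [4, 16] do not. We do not know whether the bound on the number of exceptional steps is sharp.

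The idea is to regard (1.3) as an adaptive method for two Poisson problems whose right-hand sides change from step to step. The change can spoil a step only if the refinement has a large effect on some normalized right-hand side. Lower bounds for the Dirichlet eigenvalues limit how often this can happen along any nested sequence of meshes.

Sections 2 and 3 describe the discretization and the loop. Section 4 contains error bounds that are explicit in $\alpha$. Section 5 gives the counting argument and convergence, Section 6 the error reduction property, and Section 7 the rates.

## 2. Finite element discretization

Let $\mathcal T_0$ be a conforming simplicial triangulation of $\Omega$ whose labelling satisfies the matching condition of [28]. Let $\mathbb T$ be the set of its conforming refinements by newest vertex bisection. These meshes are uniformly shape regular. We put $h_T:=|T|^{1/n}$ and denote by $h_{\mathcal T}$ the associated piecewise constant function. We write $\mathcal T\le\mathcal T'$ if $\mathcal T'$ refines $\mathcal T$.

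The forest $\mathbb F(\mathcal T)$ consists of the elements of $\mathcal T$ and all their ancestors, so that $\#\mathbb F(\mathcal T)\le2\,\#\mathcal T$. The union of two forests defines the overlay $\mathcal T\vee\mathcal T'\in\mathbb T$, which has at most $\#\mathcal T+\#\mathcal T'$ elements [4]. Their intersection defines a partition $\mathcal T\wedge\mathcal T'$, each element of which belongs to $\mathcal T$ or to $\mathcal T'$. A hanging vertex of $\mathcal T\wedge\mathcal T'$ would therefore be a hanging vertex of $\mathcal T$ or of $\mathcal T'$. Since bisection partitions without hanging vertices are conforming [28], we have $\mathcal T\wedge\mathcal T'\in\mathbb T$ (cf. [5]).

For $\mathcal T\in\mathbb T$, let $V_{\mathcal T}\subset H_0^1(\Omega)$ be the space of continuous piecewise affine functions. Let $R_{\mathcal T}$ be the $a$-orthogonal projection onto $V_{\mathcal T}$, and set $S_{\mathcal T}:=R_{\mathcal T}S$. Both $S$ and $S_{\mathcal T}$ are self-adjoint on $L^2(\Omega)$. Let $M_{\mathcal T}$ and $\Pi_{\mathcal T}$ be the $L^2$-projections onto the piecewise constant and the discontinuous piecewise affine functions, respectively.

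The discrete problem is (1.1) with the state equation $y_{\mathcal T}=S_{\mathcal T}(f+u_{\mathcal T})$ and with piecewise constant controls $u_{\mathcal T}\le M_{\mathcal T}\psi$. It has a unique solution on every mesh, characterized by

$$
\begin{aligned}
y_{\mathcal T}&=S_{\mathcal T}(f+u_{\mathcal T}),& p_{\mathcal T}&=S_{\mathcal T}(y^d-y_{\mathcal T}),\\
u_{\mathcal T}&=\min(M_{\mathcal T}\psi,\,M_{\mathcal T}p_{\mathcal T}/\alpha),\qquad&\sigma_{\mathcal T}&=M_{\mathcal T}p_{\mathcal T}-\alpha u_{\mathcal T}.
\end{aligned}\tag{2.1}
$$

The total error and the data oscillation are defined by

$$
\begin{aligned}
E_{\mathcal T}^2&:=|y-y_{\mathcal T}|_1^2+|p-p_{\mathcal T}|_1^2+\|u-u_{\mathcal T}\|_0^2+\|\sigma-\sigma_{\mathcal T}\|_0^2+\operatorname{osc}_{\mathcal T}^2,\\
\operatorname{osc}_{\mathcal T}^2&:=\|h_{\mathcal T}(f-\Pi_{\mathcal T}f)\|_0^2+\|h_{\mathcal T}(y^d-\Pi_{\mathcal T}y^d)\|_0^2+\|h_{\mathcal T}\nabla\psi\|_0^2 .
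\end{aligned}\tag{2.2}
$$

## 3. The adaptive loop

The loop starts from $\mathcal T_0$ and produces meshes $\mathcal T_0\le\mathcal T_1\le\dots$. We abbreviate the subscript $\mathcal T_\ell$ by $\ell$.

The step SOLVE computes the solution of (2.1). For the step ESTIMATE, we fix a weight $\beta\in[\alpha,1]$ and define, for $T\in\mathcal T$,

$$
\begin{aligned}
\eta_{\mathcal T}(T)^2:={}&h_T^2\|f+u_{\mathcal T}\|_{0,T}^2+h_T\|[\partial_\nu y_{\mathcal T}]\|_{0,\partial T\cap\Omega}^2+h_T^2\|\nabla\psi\|_{0,T}^2\\
&+\beta^{-1}\Big(h_T^2\|y^d-y_{\mathcal T}\|_{0,T}^2+h_T\|[\partial_\nu p_{\mathcal T}]\|_{0,\partial T\cap\Omega}^2+h_T^2\|\nabla p_{\mathcal T}\|_{0,T}^2\Big).
\end{aligned}\tag{3.1}
$$

Here $[\partial_\nu\,\cdot\,]$ is the sum of the two outward normal derivatives on an interior face. For $\mathcal M\subset\mathcal T$ we put $\eta_{\mathcal T}(\mathcal M)^2:=\sum_{T\in\mathcal M}\eta_{\mathcal T}(T)^2$, and we set $\eta_{\mathcal T}:=\eta_{\mathcal T}(\mathcal T)$.

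The term $h_T\|\nabla p_{\mathcal T}\|_{0,T}$ is equivalent to $\|p_{\mathcal T}-M_{\mathcal T}p_{\mathcal T}\|_{0,T}$. Thus, for $\beta=1$, (3.1) is locally equivalent to the estimator of [13] together with the oscillation of $\psi$. The choice $\beta=\alpha$ corresponds to the scaling of the co-state used in [15].

Given $\theta\in(0,1]$, the step MARK selects any set $\mathcal M_\ell\subset\mathcal T_\ell$ with

$$
\theta\,\eta_\ell^2\le\eta_\ell(\mathcal M_\ell)^2. \tag{3.2}
$$

For the step REFINE, we fix $b\in\mathbb N$ such that $b$ generations of bisections of any element create a vertex in the relative interior of each of its faces. For $n=2$ one may take $b=2$. For $n=3$ such a $b$ exists by shape regularity. Let $\operatorname{refine}(\mathcal T,\mathcal M)$ be the coarsest refinement of $\mathcal T$ in $\mathbb T$ in which all elements of $\mathcal M$ have undergone $b$ generations of bisections. We set $\mathcal T_{\ell+1}:=\operatorname{refine}(\mathcal T_\ell,\mathcal M_\ell)$.

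One such step splits each element into at most $L$ pieces, where $L$ depends only on $\mathcal T_0$ and $b$ [14]. Moreover, by [2, 28],

$$
\#\mathcal T_\ell-\#\mathcal T_0\lesssim\sum_{j<\ell}\#\mathcal M_j. \tag{3.3}
$$

**Convention.** Constants, including those hidden in $\lesssim$, depend only on $\mathcal T_0$, $b$ and $\theta$, unless stated otherwise. In particular, they do not depend on $\alpha$, $\beta$, $f$, $y^d$, $\psi$ or $\ell$.

The quantity to be reduced consists of the best approximation errors of state and co-state and of mesh-weighted lower order terms:

$$
\begin{aligned}
\Delta_{\mathcal T}:={}&|y-R_{\mathcal T}y|_1^2+\|h_{\mathcal T}(f+u)\|_0^2+\|h_{\mathcal T}\nabla\psi\|_0^2\\
&+\beta^{-1}\big(|p-R_{\mathcal T}p|_1^2+\|h_{\mathcal T}(y^d-y)\|_0^2+\|h_{\mathcal T}\nabla p\|_0^2\big).
\end{aligned}\tag{3.4}
$$

It contains the term $\|h_{\mathcal T}\nabla p\|_0^2$, whose geometric decay is a hypothesis in [13]. Finally, we set

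$$
\kappa:=\beta^{1/2}/\alpha\in[\alpha^{-1/2},\alpha^{-1}],\qquad\Lambda:=\kappa^n(1+\ln\kappa). \tag{3.5}
$$

## 4. Reliability and discrete local efficiency

We first consider the estimator for arbitrary right-hand sides. Let $H:=L^2(\Omega)^{2+2n}$. Its elements are written $v=(v_1,v_2,v_3,v_4)$, with scalar $v_1,v_2$ and $\mathbb R^n$-valued $v_3,v_4$. Put $w(v):=(Sv_1,Sv_2)$ and $w_{\mathcal T}(v):=(S_{\mathcal T}v_1,S_{\mathcal T}v_2)$, and define

$$
\begin{aligned}
\zeta_{\mathcal T}(v;\mathcal M)^2&:=\sum_{T\in\mathcal M}\Big(h_T^2\|v\|_{0,T}^2+h_T\|[\partial_\nu w_{\mathcal T}(v)]\|_{0,\partial T\cap\Omega}^2\Big),\\
\Phi_{\mathcal T}(v)&:=|w(v)-w_{\mathcal T}(v)|_1^2+\|h_{\mathcal T}v\|_0^2 .
\end{aligned}
$$

The form $\Phi_{\mathcal T}$ is a vector version of the total energy of [5]. For $\mathcal T\le\mathcal T'$, Galerkin orthogonality gives

$$
\Phi_{\mathcal T}(v)-\Phi_{\mathcal T'}(v)=|w_{\mathcal T'}(v)-w_{\mathcal T}(v)|_1^2+\int_\Omega(h_{\mathcal T}^2-h_{\mathcal T'}^2)|v|^2\,dx. \tag{4.1}
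$$

Hence $\zeta_{\mathcal T}(\cdot\,;\mathcal M)$, $\Phi_{\mathcal T}^{1/2}$ and $(\Phi_{\mathcal T}-\Phi_{\mathcal T'})^{1/2}$ are seminorms on $H$.

The control problem enters through

$$
\begin{aligned}
g&:=\big(f+u,\ \beta^{-1/2}(y^d-y),\ \beta^{-1/2}\nabla p,\ \nabla\psi\big),\\
g_{\mathcal T}&:=\big(f+u_{\mathcal T},\ \beta^{-1/2}(y^d-y_{\mathcal T}),\ \beta^{-1/2}\nabla p_{\mathcal T},\ \nabla\psi\big).
\end{aligned}
$$

By (1.2) and (2.1),

$$
\Delta_{\mathcal T}=\Phi_{\mathcal T}(g),\qquad\eta_{\mathcal T}(\mathcal M)=\zeta_{\mathcal T}(g_{\mathcal T};\mathcal M). \tag{4.2}
$$

**Lemma 4.1.** *Let $v\in H$ and let $\mathcal T\le\mathcal T'$ belong to $\mathbb T$. Then*

$$
\Phi_{\mathcal T}(v)\lesssim\zeta_{\mathcal T}(v;\mathcal T)^2\lesssim\Phi_{\mathcal T}(v)\lesssim\|v\|_0^2, \tag{4.3}
$$

$$
|w_{\mathcal T'}(v)-w_{\mathcal T}(v)|_1\lesssim\zeta_{\mathcal T}(v;\mathcal T\setminus\mathcal T'). \tag{4.4}
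$$

*If $\mathcal T'=\operatorname{refine}(\mathcal T,\mathcal M)$, then*

$$
\zeta_{\mathcal T}(v;\mathcal M)^2\lesssim\Phi_{\mathcal T}(v)-\Phi_{\mathcal T'}(v). \tag{4.5}
$$

*The constants do not depend on $\theta$.*

*Proof.* The first two bounds in (4.3) are the reliability of the residual estimator for the Poisson problem and the efficiency of its jump terms [30]. The third follows from the boundedness of $S$. Estimate (4.4) is the localized upper bound of [4].

For (4.5) we argue as in [25]. On refined elements we have $h_{\mathcal T}^2-h_{\mathcal T'}^2\ge(1-2^{-2/n})h_{\mathcal T}^2$. Thus (4.1) controls the volume terms of all refined elements.

Let $F=T\cap T'$ be an interior face of $\mathcal T$ with $T\in\mathcal M$. The relative interior of $F$ contains a vertex of $\mathcal T'$, so $T'$ is refined as well. The nodal basis function $\varphi\in V_{\mathcal T'}$ of this vertex is supported in $T\cup T'$. Since each element is split into at most $L$ pieces,

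$$
\int_F\varphi\,ds\gtrsim h_T^{n-1},\qquad\|\varphi\|_0+h_T|\varphi|_1\lesssim h_T^{n/2}.
$$

For $i=1,2$, integration by parts yields

$$
\int_F[\partial_\nu S_{\mathcal T}v_i]\,\varphi\,ds=a(S_{\mathcal T}v_i-S_{\mathcal T'}v_i,\varphi)+(v_i,\varphi)_0 .
$$

The jump is constant on $F$. Consequently,

$$
h_T\|[\partial_\nu S_{\mathcal T}v_i]\|_{0,F}^2\lesssim|S_{\mathcal T'}v_i-S_{\mathcal T}v_i|_{1,T\cup T'}^2+\|h_{\mathcal T}v_i\|_{0,T\cup T'}^2 .
$$

Summing over these faces and using (4.1) proves (4.5). $\square$

The next lemma isolates the usual monotonicity argument for (1.2) (cf. [18, 20, 15]).

**Lemma 4.2.** *Let $A$ be bounded and self-adjoint on $L^2(\Omega)$. Suppose that $e_u,e_y,r_y,r_p\in L^2(\Omega)$ satisfy*

$$
\alpha\|e_u\|_0^2\le(r_p-Ae_y,e_u)_0,\qquad Ae_u=e_y+r_y .
$$

*Then $\alpha\|e_u\|_0^2+\|e_y\|_0^2\le\alpha^{-1}\|r_p\|_0^2+\|r_y\|_0^2$.*

*Proof.* The hypotheses give $\alpha\|e_u\|_0^2+\|e_y\|_0^2\le(r_p,e_u)_0-(r_y,e_y)_0$. Apply the Cauchy–Schwarz inequality. $\square$

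We shall use Poincaré's inequality $\|\phi-M_{\mathcal T}\phi\|_0\lesssim\|h_{\mathcal T}\nabla\phi\|_0$. We shall also use that $\min$ is 1-Lipschitz in each argument and satisfies

$$
\big(\min(c,x)-\min(c,x')\big)^2\le(x-x')\big(\min(c,x)-\min(c,x')\big),\qquad c,x,x'\in\mathbb R. \tag{4.6}
$$

**Theorem 4.3.** *For every $\mathcal T\in\mathbb T$,*

$$
\|y-y_{\mathcal T}\|_0+\alpha^{1/2}\|u-u_{\mathcal T}\|_0\lesssim(\beta/\alpha)^{1/2}\eta_{\mathcal T}, \tag{4.7}
$$

$$
\|g-g_{\mathcal T}\|_0+\Delta_{\mathcal T}^{1/2}+E_{\mathcal T}\lesssim\kappa\,\eta_{\mathcal T}, \tag{4.8}
$$

$$
\eta_{\mathcal T}^2+E_{\mathcal T}^2\lesssim\alpha^{-3}\beta\,\Delta_{\mathcal T},\qquad\beta\,\Delta_{\mathcal T}\lesssim E_{\mathcal T}^2. \tag{4.9}
$$

*Proof.* We drop the subscript $\mathcal T$ from $M,\Pi,R,h,\eta,\Delta,E$.

*Step 1: proof of (4.7) and (4.8).* Put

$$
\tilde y:=S(f+u_{\mathcal T}),\qquad\tilde p:=S(y^d-y_{\mathcal T}),\qquad\tilde u:=\min(\psi,Mp_{\mathcal T}/\alpha).
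$$

By (4.3) with $v=g_{\mathcal T}$ and Poincaré's inequality,

$$
|\tilde y-y_{\mathcal T}|_1+\|\tilde u-u_{\mathcal T}\|_0\lesssim\eta,\qquad|\tilde p-p_{\mathcal T}|_1+\|p_{\mathcal T}-Mp_{\mathcal T}\|_0\lesssim\beta^{1/2}\eta. \tag{4.10}
$$

From (4.6) we get $\alpha\|u-\tilde u\|_0^2\le(p-Mp_{\mathcal T},u-\tilde u)_0$. Hence Lemma 4.2 applies with $A=S$ and

$$
e_u=u-\tilde u,\quad e_y=y-y_{\mathcal T},\quad r_p=\tilde p-Mp_{\mathcal T},\quad r_y=y_{\mathcal T}-\tilde y+S(u_{\mathcal T}-\tilde u).
$$

Together with (4.10), this proves (4.7).

Since $p-\tilde p=-Se_y$, we also have $|p-p_{\mathcal T}|_1\lesssim\|y-y_{\mathcal T}\|_0+\beta^{1/2}\eta$. As $\kappa\ge\alpha^{-1/2}$, it follows that $\|g-g_{\mathcal T}\|_0\lesssim\kappa\eta$.

Next, $|y-\tilde y|_1\lesssim\|u-u_{\mathcal T}\|_0$, $\operatorname{osc}_{\mathcal T}\le\eta$, and

$$
\sigma-\sigma_{\mathcal T}=(p-p_{\mathcal T})+(p_{\mathcal T}-Mp_{\mathcal T})-\alpha(u-u_{\mathcal T}). \tag{4.11}
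$$

With (4.2), (4.3) and (4.10), we obtain

$$
\Delta^{1/2}+E\lesssim\eta+\|g-g_{\mathcal T}\|_0. \tag{4.12}
$$

This completes the proof of (4.8).

*Step 2: the first bound in (4.9).* Let $\hat u:=\min(M\psi,Mp/\alpha)$. Then

$$
\|u-\hat u\|_0\le\|\psi-M\psi\|_0+\alpha^{-1}\|p-Mp\|_0\lesssim\kappa\Delta^{1/2}.
$$

As $\hat u-u_{\mathcal T}$ is piecewise constant, (4.6) gives $\alpha\|\hat u-u_{\mathcal T}\|_0^2\le(p-p_{\mathcal T},\hat u-u_{\mathcal T})_0$. Hence Lemma 4.2 applies with $A=S_{\mathcal T}$ and

$$
e_u=\hat u-u_{\mathcal T},\quad e_y=y-y_{\mathcal T},\quad r_p=p-Rp,\quad r_y=Ry-y+S_{\mathcal T}(\hat u-u).
$$

It yields $\alpha\|e_u\|_0^2+\|e_y\|_0^2\lesssim\kappa^2\Delta$. Using $p-p_{\mathcal T}=r_p-S_{\mathcal T}e_y$ and $\beta\ge\alpha$, we find

$$
\|g-g_{\mathcal T}\|_0^2\lesssim\alpha^{-1}\kappa^2\Delta=\alpha^{-3}\beta\Delta .
$$

By (4.2) and (4.3), $\eta\lesssim\Delta^{1/2}+\|g-g_{\mathcal T}\|_0$. This and (4.12) give the claim.

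*Step 3: the second bound in (4.9).* The efficiency of the element residual [30] states that

$$
\|h\phi\|_0\lesssim|S\phi-S_{\mathcal T}\phi|_1+\|h(\phi-\Pi\phi)\|_0,\qquad\phi\in L^2(\Omega).
$$

We apply it to $\phi=f+u_{\mathcal T}$ and $\phi=y^d-y_{\mathcal T}$. Since $|\tilde y-y_{\mathcal T}|_1+|\tilde p-p_{\mathcal T}|_1\lesssim E$, we get $\|h(f+u_{\mathcal T})\|_0+\|h(y^d-y_{\mathcal T})\|_0\lesssim E$. An inverse estimate and (4.11) give $\|h\nabla p_{\mathcal T}\|_0\lesssim\|p_{\mathcal T}-Mp_{\mathcal T}\|_0\lesssim E$.

By the triangle inequality, these three bounds remain valid with $u,y,p$ in place of $u_{\mathcal T},y_{\mathcal T},p_{\mathcal T}$. The remaining terms $|y-Ry|_1$, $|p-Rp|_1$ and $\|h\nabla\psi\|_0$ are at most $E$. $\square$

## 5. Convergence result

We measure the effect of a refinement $\mathcal T\le\mathcal T'$ by

$$
\omega(\mathcal T,\mathcal T'):=\sup\big\{(\Phi_{\mathcal T}(v)-\Phi_{\mathcal T'}(v))^{1/2}\;\big|\;v\in H,\ \|v\|_0\le1\big\}.
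$$

This number can be small even if both meshes contain large elements. The following lemma replaces the assumption of a fine initial mesh. We write $\ln_+x:=\ln\max(1,x)$.

**Lemma 5.1.** *For every chain $\mathcal S_0\le\mathcal S_1\le\dots\le\mathcal S_k$ in $\mathbb T$ and every $t>0$,*

$$
\#\{i\mid\omega(\mathcal S_{i-1},\mathcal S_i)>t\}\lesssim t^{-n}\big(1+\ln_+(1/t)\big). \tag{5.1}
$$

*Proof.* Let $Z_i$ be the $a$-orthogonal complement of $V_{\mathcal S_{i-1}}$ in $V_{\mathcal S_i}$. These spaces are mutually $a$-orthogonal. Set

$$
\mu_i:=\max\{\|\varphi\|_0\mid\varphi\in Z_i,\ |\varphi|_1\le1\},\qquad\bar h_i:=\max\{h_T\mid T\in\mathcal S_{i-1}\setminus\mathcal S_i\},
$$

with $\bar h_i:=0$ if nothing is refined.

For $\phi\in L^2(\Omega)$, the function $\varphi:=(S_{\mathcal S_i}-S_{\mathcal S_{i-1}})\phi$ is the $a$-orthogonal projection of $S\phi$ onto $Z_i$. Hence $|\varphi|_1^2=(\phi,\varphi)_0\le\mu_i\|\phi\|_0|\varphi|_1$. By (4.1),

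$$
\omega(\mathcal S_{i-1},\mathcal S_i)^2\le\mu_i^2+\bar h_i^2 .
$$

It therefore suffices to count the indices with $\bar h_i>t/2$ and those with $\mu_i>t/2$.

The sets $\mathcal S_{i-1}\setminus\mathcal S_i$ are pairwise disjoint. Bisection halves volumes, so at most $2|\Omega|(2/t)^n$ simplices among the elements of $\mathcal T_0$ and their descendants have volume greater than $(t/2)^n$. This bounds the number of indices of the first kind.

Suppose there are $m\ge1$ indices of the second kind. They provide $a$-orthonormal functions $\varphi_1,\dots,\varphi_m$ with $\|\varphi_j\|_0>t/2$. The operator $S$ is compact, positive and self-adjoint on $(H_0^1(\Omega),a)$. Its eigenvalues are $1/\lambda_j$, where the Dirichlet eigenvalues satisfy $\lambda_j\gtrsim j^{2/n}$ [22]. By Ky Fan's maximum principle [9], the sum of the values of its quadratic form on $m$ orthonormal vectors is at most the sum of its $m$ largest eigenvalues. Thus

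$$
\frac{mt^2}4\le\sum_{j=1}^m\|\varphi_j\|_0^2=\sum_{j=1}^ma(S\varphi_j,\varphi_j)\le\sum_{j=1}^m\frac1{\lambda_j}\lesssim\sum_{j=1}^mj^{-2/n}.
$$

For $n=3$ the last sum is at most $3m^{1/3}$, whence $m\lesssim t^{-3}$. For $n=2$ we get $m\le x(1+\ln m)$ with $x=Ct^{-2}$. Since $1+\ln m\le\ln(2x)+m/(2x)$, it follows that $m\le2x\ln(2x)$. In both cases (5.1) holds. $\square$

We now turn to the meshes produced by the loop. By (4.1) and (4.2),

$$
\delta_\ell:=\Delta_\ell-\Delta_{\ell+1}\ge0 .
$$

**Lemma 5.2.** *There are a constant $C_1\ge1$ and a nondecreasing sequence $(\chi_\ell)$, with $\chi_0=0$ and limit $\chi_\infty\lesssim\Lambda$, such that*

$$
\Delta_\ell-\Delta_m\le C_1e^{2(\chi_m-\chi_\ell)}\eta_\ell^2\qquad\text{for all }m\ge\ell, \tag{5.2}
$$

$$
\eta_\ell^2\le C_1\delta_\ell\qquad\text{whenever }\chi_{\ell+1}-\chi_\ell\le1. \tag{5.3}
$$

*Proof.* By (4.2), (4.3), (4.8), and by (3.2) combined with (4.5), there is a constant $C_0\ge1$ with

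$$
\Phi_\ell(g_\ell)\le C_0^2\eta_\ell^2,\qquad\|g-g_\ell\|_0\le C_0\kappa\eta_\ell,\qquad\eta_\ell^2\le C_0^2\big(\Phi_\ell(g_\ell)-\Phi_{\ell+1}(g_\ell)\big). \tag{5.4}
$$

Put $\tau:=(2eC_0^2\kappa)^{-1}$ and $\omega_{\ell,m}:=\omega(\mathcal T_\ell,\mathcal T_m)$. Define

$$
\chi_m:=\max\Big\{\sum_{i=1}^k\ln_+\frac{\omega_{j_{i-1},j_i}}\tau\;\Big|\;k\ge0,\ 0\le j_0<\dots<j_k\le m\Big\}.
$$

By Lemma 5.1, each of these sums equals

$$
\int_\tau^\infty\#\{i\mid\omega_{j_{i-1},j_i}>t\}\,\frac{dt}t\lesssim\tau^{-n}\big(1+\ln(1/\tau)\big)\lesssim\Lambda .
$$

Thus $\chi_\infty\lesssim\Lambda$.

For $\ell<m$, extend a maximizing chain for $\chi_\ell$ by the index $\ell$, if it is missing, and by $m$. This shows $\chi_m\ge\chi_\ell+\ln_+(\omega_{\ell,m}/\tau)$, and hence $\omega_{\ell,m}\le\tau e^{\chi_m-\chi_\ell}$. The triangle inequality for the seminorm $(\Phi_\ell-\Phi_m)^{1/2}$ now gives

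$$
\Big|(\Delta_\ell-\Delta_m)^{1/2}-\big(\Phi_\ell(g_\ell)-\Phi_m(g_\ell)\big)^{1/2}\Big|\le\omega_{\ell,m}\|g-g_\ell\|_0\le\frac{e^{\chi_m-\chi_\ell-1}}{2C_0}\,\eta_\ell .
$$

With the first bound in (5.4), we obtain $(\Delta_\ell-\Delta_m)^{1/2}\le2C_0e^{\chi_m-\chi_\ell}\eta_\ell$. If $m=\ell+1$ and $\chi_{\ell+1}-\chi_\ell\le1$, the third bound in (5.4) yields $\delta_\ell^{1/2}\ge\eta_\ell/C_0-\eta_\ell/(2C_0)$. Both assertions follow with $C_1:=4C_0^2$. $\square$

**Corollary 5.3.** *The quantities $\Delta_\ell$, $\eta_\ell$ and $E_\ell$ tend to zero as $\ell\to\infty$.*

*Proof.* The $\delta_\ell$ are summable, and (5.3) applies to all but finitely many $\ell$. Hence $\eta_\ell\to0$. The rest follows from (4.8). $\square$

## 6. Error reduction property

We can now prove the main result. The proof absorbs the exponential factor in (5.2) into a weight of Gronwall type.

**Theorem 6.1.** *Consider the loop of Section 3 with $\theta\in(0,1]$. There are constants $\rho\in(0,1)$ and $C\ge1$, depending only on $\mathcal T_0$, $b$ and $\theta$, with the following property. For all $0<\alpha\le\beta\le1$, all $f,y^d\in L^2(\Omega)$ and all $\psi\in H^1(\Omega)$, the sequence $(\Delta_\ell)$ is nonincreasing, and there is a set $X\subset\mathbb N_0$ with*

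$$
\#X\le C\kappa^n(1+\ln\kappa),\qquad\kappa=\beta^{1/2}/\alpha, \tag{6.1}
$$

*such that*

$$
\Delta_{\ell+1}\le\rho\,\Delta_\ell\quad\text{and}\quad C^{-1}\eta_\ell^2\le\Delta_\ell\le C\eta_\ell^2\qquad\text{for all }\ell\notin X. \tag{6.2}
$$

*Proof.* Monotonicity was noted before Lemma 5.2. By Corollary 5.3, $\Delta_\ell=\sum_{j\ge\ell}\delta_j$. We compare this tail with the weighted tail

$$
B_\ell:=\sum_{j\ge\ell}e^{-3\chi_{j+1}}\delta_j .
$$

*Step 1: reduction of $B_\ell$.* For $t\ge0$, let $J(t):=\{j\ge\ell\mid\chi_{j+1}-\chi_\ell\le t\}$. This set is empty or an interval of integers starting at $\ell$. Therefore (5.2) gives $\sum_{j\in J(t)}\delta_j\le C_1e^{2t}\eta_\ell^2$, by passage to the limit if $J(t)$ is infinite. It follows that

$$
e^{3\chi_\ell}B_\ell=\int_0^\infty3e^{-3t}\sum_{j\in J(t)}\delta_j\,dt\le3C_1\eta_\ell^2. \tag{6.3}
$$

Let $X_1:=\{\ell\mid\chi_{\ell+1}-\chi_\ell>1\}$, so that $\#X_1\le\chi_\infty$. For $\ell\notin X_1$, (5.3) and (6.3) imply

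$$
B_\ell-B_{\ell+1}=e^{-3\chi_{\ell+1}}\delta_\ell\ge\frac{e^{-3\chi_\ell}\eta_\ell^2}{e^3C_1}\ge\frac{B_\ell}{3e^3C_1^2}.
$$

With $\rho:=\big(1-(3e^3C_1^2)^{-1}\big)^{1/2}$, we thus have

$$
B_{\ell+1}\le\rho^2B_\ell\qquad\text{for }\ell\notin X_1. \tag{6.4}
$$

*Step 2: removal of the weight.* As long as $\Delta_\ell>0$, the quotient $Q_\ell:=B_\ell/\Delta_\ell$ is a weighted mean of the nonincreasing numbers $e^{-3\chi_{j+1}}$, $j\ge\ell$. Passing from $\ell$ to $\ell+1$ removes the largest of them. Hence $Q_\ell$ is nonincreasing and lies in $[e^{-3\chi_\infty},1]$.

Let $X_2:=\{\ell\notin X_1\mid\Delta_{\ell+1}>\rho\Delta_\ell\}$. For $\ell\in X_2$ we have $\Delta_{\ell+1}>0$, and (6.4) gives $Q_{\ell+1}\le\rho Q_\ell$. Consequently,

$$
\#X_2\le3\chi_\infty/|\ln\rho| .
$$

The set $X:=X_1\cup X_2$ satisfies (6.1) by Lemma 5.2, and $\Delta_{\ell+1}\le\rho\Delta_\ell$ for $\ell\notin X$.

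*Step 3: equivalence with the estimator.* For $\ell\notin X$, (5.3) gives $\eta_\ell^2\le C_1\Delta_\ell$. Conversely, (5.2) gives $(1-\rho)\Delta_\ell\le\delta_\ell\le e^2C_1\eta_\ell^2$. $\square$

**Corollary 6.2.** *Under the assumptions of Theorem 6.1, for all $\ell,k\ge0$,*

$$
E_{\ell+k}^2\lesssim\alpha^{-3}\rho^{\max(0,\,k-\#X)}E_\ell^2,\qquad\sum_{j\ge\ell}E_j^2\lesssim\alpha^{-3}\Lambda\,E_\ell^2. \tag{6.5}
$$

*Moreover, there is a constant $C$ such that, for $0<\varepsilon<1$,*

$$
E_{\ell+k}\le\varepsilon E_\ell\qquad\text{whenever }k\ge C\big(\ln(1/\varepsilon)+\Lambda\big). \tag{6.6}
$$

*Proof.* Theorem 6.1 gives $\Delta_{\ell+k}\le\rho^{\max(0,k-\#X)}\Delta_\ell$. Combined with (4.9), this is the first bound in (6.5). The second follows by summation. For (6.6), observe that $\ln(1/\alpha)\le2\ln\kappa\le2\Lambda$. $\square$

The second bound in (6.5) is a quantitative and unconditional form of [13, Theorem 5.3], while (6.2) takes the place of [13, Theorem 6.4].

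**Remark 6.3.** The proof of Theorem 6.1 uses the control problem and the marking only through (5.4). This has two consequences.

(i) For $n=2$, edges and elements may be marked by separate bulk criteria, as in [13]. The $\psi$-term must then be counted among the element residuals, and all marked edges and elements must be bisected, with boundedly many pieces per element. The proof of (4.5) again gives the third bound in (5.4).

(ii) Theorem 6.1 also holds for the variational discretization studied in [16]. Replace $M_{\mathcal T}$ by the identity, and omit the last two components of $g$ and $g_{\mathcal T}$ together with the corresponding terms of (3.1) and (3.4). Step 1 of the proof of Theorem 4.3, now with $\tilde u=u_{\mathcal T}$, gives the second bound in (5.4).

## 7. Optimal convergence rates

In this section we assume $\theta<1$ and *greedy marking*: elements are added to $\mathcal M_\ell$ in order of decreasing indicators until (3.2) first holds. We also assume $\Delta_0>0$, since otherwise the initial discrete solution is exact.

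For $\mathcal T_*\in\mathbb T$, put $\mathcal T_*^{(0)}:=\mathcal T_*$ and $\mathcal T_*^{(k+1)}:=\operatorname{refine}(\mathcal T_*^{(k)},\mathcal T_*^{(k)})$. Then $\#\mathcal T_*^{(k)}\le L^k\,\#\mathcal T_*$.

Diening and Storn [6] showed that large bulk parameters can be treated by proving that the estimator concentrates on few elements. We need a version of their concentration property in which these elements do not depend on the right-hand side. We prove it by a different argument, based on the contraction technique of [4].

**Lemma 7.1.** *There is $q\in(0,1)$, depending only on $\mathcal T_0$ and $b$, such that for all $\mathcal T,\mathcal T_*\in\mathbb T$, $v\in H$ and $k\ge0$,*

$$
\Phi_{\mathcal T_*^{(k)}}(v)\le q^k\,\Phi_{\mathcal T_*}(v), \tag{7.1}
$$

$$
\zeta_{\mathcal T}\big(v;\mathcal T\setminus\mathbb F(\mathcal T_*^{(k)})\big)^2\lesssim q^k\big(\Phi_{\mathcal T}(v)+\Phi_{\mathcal T_*}(v)\big). \tag{7.2}
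$$

*Proof.* Estimate (7.1) follows from (4.3) and from (4.5) with all elements marked.

For (7.2) we suppress the argument $v$. If $\mathcal S\le\mathcal S'$, then

$$
\zeta_{\mathcal S'}(\mathcal S'\setminus\mathcal S)\le2^{-1/(2n)}\zeta_{\mathcal S}(\mathcal S\setminus\mathcal S')+C|w_{\mathcal S'}-w_{\mathcal S}|_1. \tag{7.3}
$$

Indeed, by an inverse estimate, replacing $w_{\mathcal S'}$ by $w_{\mathcal S}$ in the jumps changes the left-hand side by at most the last term. The gradient of $w_{\mathcal S}$ does not jump inside elements of $\mathcal S$, and on refined elements the mesh size decreases at least by the factor $2^{-1/n}$.

Now put

$$
\mathcal S_k:=\mathcal T\wedge\mathcal T_*^{(k)},\qquad\xi_k:=\zeta_{\mathcal S_k}(\mathcal S_k\setminus\mathcal T),\qquad d_k:=|w_{\mathcal T}-w_{\mathcal S_k}|_1 .
$$

We have $\mathcal S_k\le\mathcal S_{k+1}\le\mathcal T$. An element of $\mathcal S_k\setminus\mathcal T$ belongs to $\mathcal T_*^{(k)}$. It is bisected both in $\mathcal T$ and in $\mathcal T_*^{(k+1)}$, and hence in $\mathcal S_{k+1}$. It follows that

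$$
\mathcal S_k\setminus\mathcal S_{k+1}=\mathcal S_k\setminus\mathcal T,\qquad\mathcal S_{k+1}\setminus\mathcal T\subset\mathcal S_{k+1}\setminus\mathcal S_k .
$$

By (7.3), Young's inequality and Galerkin orthogonality, there are $q_1<1$ and $C_2>0$ with

$$
\xi_{k+1}^2\le q_1\xi_k^2+C_2(d_k^2-d_{k+1}^2).
$$

Moreover, $d_k^2\le C_3\xi_k^2$ by (4.4). Therefore

$$
\xi_{k+1}^2+C_2d_{k+1}^2\le q_2\,(\xi_k^2+C_2d_k^2),\qquad q_2:=1-\frac{1-q_1}{1+C_2C_3}<1 .
$$

Since $\mathcal T\setminus\mathbb F(\mathcal T_*^{(k)})=\mathcal T\setminus\mathcal S_k$, (7.3) for the pair $\mathcal S_k\le\mathcal T$ and (4.3) give

$$
\zeta_{\mathcal T}\big(\mathcal T\setminus\mathbb F(\mathcal T_*^{(k)})\big)^2\lesssim\xi_k^2+d_k^2\lesssim q_2^k\,\xi_0^2\lesssim q_2^k\,\Phi_{\mathcal S_0}.
$$

It remains to bound $\Phi_{\mathcal S_0}$. Veeser's theorem [29], which applies to conforming shape regular meshes of a Lipschitz domain, states that

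$$
|\phi-R_{\mathcal S}\phi|_1^2\lesssim\sum_{T\in\mathcal S}\min_{P\in P_1(T)}|\phi-P|_{1,T}^2,\qquad\phi\in H^1_0(\Omega),\ \mathcal S\in\mathbb T .
$$

Every element of $\mathcal S_0$ belongs to $\mathcal T$ or to $\mathcal T_*$. On it we choose $P=R_{\mathcal T}\phi$ or $P=R_{\mathcal T_*}\phi$ accordingly. Also $h_{\mathcal S_0}^2\le h_{\mathcal T}^2+h_{\mathcal T_*}^2$. Hence $\Phi_{\mathcal S_0}\lesssim\Phi_{\mathcal T}+\Phi_{\mathcal T_*}$. Taking for $q$ the larger of $q_2$ and the factor obtained for (7.1) completes the proof. $\square$

To measure approximability, define for $\lambda,s>0$

$$
N(\lambda):=\min\big\{\#\mathcal T\mid\mathcal T\in\mathbb T,\ \min(\eta_{\mathcal T},\Delta_{\mathcal T}^{1/2})\le\lambda\big\},\qquad A_s:=\sup_{0<\lambda\le\Delta_0^{1/2}}\lambda N(\lambda)^s .
$$

Thus a competing mesh may reach the tolerance either in the estimator or in $\Delta_{\mathcal T}^{1/2}$. The number $N(\lambda)$ is finite by (7.1), and

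$$
\Delta_0^{1/2}\le A_s,\qquad N(\lambda)\le\#\mathcal T_0+(A_s/\lambda)^{1/s}. \tag{7.4}
$$

By Theorem 4.3, $A_s<\infty$ if and only if $\min\{E_{\mathcal T}\mid\#\mathcal T\le N\}=O(N^{-s})$. The value of $A_s$ depends on the problem being approximated, and thereby on $\alpha$ and $\beta$.

**Theorem 7.2.** *Let $\theta\in(0,1)$, let the marking be greedy, and let $A_s<\infty$. If $\varepsilon>0$ and $\eta_j>\varepsilon$ for all $j<\ell$, then*

$$
\#\mathcal T_\ell\le C_s\Big((A_s/\varepsilon)^{1/s}+\alpha^{-\gamma}\Big). \tag{7.5}
$$

*Here $\gamma$ depends only on $\mathcal T_0$ and $b$, and $C_s$ depends only on $\mathcal T_0$, $b$, $\theta$ and $s$. In particular, (7.5) holds for the first mesh with $\eta_\ell\le\varepsilon$.*

*Proof.* Let $m\ge0$ be minimal with $q^m\le\kappa^{-2}\Lambda^{-1}$. Put $\mathcal U:=\mathcal T_0^{(m)}$ and $N_\alpha:=\#\mathcal U$. The mesh $\mathcal U$ is used only in the analysis. Since $\kappa^2\Lambda\le\alpha^{-(n+3)}$,

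$$
N_\alpha\lesssim\alpha^{-\gamma_0},\qquad\gamma_0:=(n+3)\ln L/\ln(1/q). \tag{7.6}
$$

By Lemma 7.1 and (4.3), for all $\mathcal T\in\mathbb T$ and $v\in H$,

$$
\Phi_{\mathcal U}(v)+\zeta_{\mathcal T}\big(v;\mathcal T\setminus\mathbb F(\mathcal U)\big)^2\lesssim\kappa^{-2}\Lambda^{-1}\|v\|_0^2. \tag{7.7}
$$

For $\lambda>0$ let $I(\lambda):=\{j\mid\lambda<\eta_j\le2\lambda\}$, and put $\mathcal M_j':=\mathcal M_j\setminus\mathbb F(\mathcal U)$. In Steps 1 and 2 we show that

$$
\sum_{j\in I(\lambda)}\#\mathcal M_j'\lesssim N(\lambda)+N_\alpha. \tag{7.8}
$$

We may assume $I(\lambda)\neq\emptyset$.

*Step 1: a lower bound for the marked indicators.* Fix $j\in I(\lambda)$, and let $\mathcal T_*$ attain $N(\lambda)$. By (4.2), (4.3) and (4.8), one of the choices $g_*=g$ and $g_*=g_{\mathcal T_*}$ satisfies

$$
\Phi_{\mathcal T_*}(g_*)\lesssim\lambda^2,\qquad\|g_j-g_*\|_0\lesssim\kappa\lambda .
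$$

For $\mathcal S:=\mathcal T_*\vee\mathcal U$, the monotonicity (4.1) and (7.7) imply

$$
\Phi_{\mathcal S}(g_j)\le2\Phi_{\mathcal T_*}(g_*)+2\Phi_{\mathcal U}(g_j-g_*)\lesssim\lambda^2 .
$$

Also $\Phi_j(g_j)\lesssim\lambda^2$. By (7.2), there is $k\lesssim1$ such that $\mathbb G:=\mathbb F(\mathcal S^{(k)})$ satisfies

$$
\eta_j(\mathcal T_j\setminus\mathbb G)^2\le\tfrac12(1-\theta)\lambda^2,\qquad\#\mathbb G\lesssim N(\lambda)+N_\alpha .
$$

Let $t_j$ be the smallest marked indicator. Consider the unmarked elements together with the element marked last. Their indicators are at most $t_j$, and the squares of these indicators sum to more than $(1-\theta)\lambda^2$. Those in $\mathbb G$ therefore contribute at least $\frac12(1-\theta)\lambda^2$. Hence

$$
t_j^2\ge\frac{(1-\theta)\lambda^2}{2\,\#\mathbb G}\gtrsim\frac{\lambda^2}{N(\lambda)+N_\alpha}. \tag{7.9}
$$

*Step 2: an upper bound for their sum.* For $j\in I(\lambda)\setminus X$, Theorem 6.1 gives $\lambda^2\lesssim\Delta_j\lesssim\lambda^2$ and $\Delta_{j+1}\le\rho\Delta_j$. Since $(\Delta_j)$ is nonincreasing, the number of such $j$ is bounded by a constant. Thus $\#I(\lambda)\lesssim\Lambda$.

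We freeze the right-hand side at the index $i:=\min I(\lambda)$. For $j\in I(\lambda)$, (4.8) gives $\|g_j-g_i\|_0\lesssim\kappa\lambda$. By (4.5) and (7.7),

$$
\begin{aligned}
\eta_j(\mathcal M_j')^2&\le2\zeta_j(g_i;\mathcal M_j)^2+2\zeta_j\big(g_j-g_i;\mathcal T_j\setminus\mathbb F(\mathcal U)\big)^2\\
&\lesssim\Phi_j(g_i)-\Phi_{j+1}(g_i)+\Lambda^{-1}\lambda^2 .
\end{aligned}
$$

The differences $\Phi_j(g_i)-\Phi_{j+1}(g_i)$ are nonnegative for all $j\ge i$ and telescope. Therefore

$$
\sum_{j\in I(\lambda)}t_j^2\,\#\mathcal M_j'\le\sum_{j\in I(\lambda)}\eta_j(\mathcal M_j')^2\lesssim\Phi_i(g_i)+\lambda^2\lesssim\lambda^2 .
$$

Together with (7.9), this proves (7.8).

*Step 3: summation.* Every $j<\ell$ lies in $I(2^r\varepsilon)$ for some $r\in\mathbb N_0$. By (4.9), monotonicity and (7.4), we have $\eta_j\lesssim\alpha^{-3/2}A_s$ for all $j$. So the number of $r$ with $I(2^r\varepsilon)\ne\emptyset$ is at most a constant times $1+\ln(1/\alpha)+\ln_+(A_s/\varepsilon)$.

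No simplex is marked twice, whence $\sum_j\#(\mathcal M_j\cap\mathbb F(\mathcal U))\le2N_\alpha$. From (3.3), (7.8) and (7.4) we conclude that

$$
\#\mathcal T_\ell\lesssim\sum_{r\ge0}\Big(\frac{A_s}{2^r\varepsilon}\Big)^{1/s}+N_\alpha\Big(1+\ln\frac1\alpha+\ln_+\frac{A_s}\varepsilon\Big).
$$

With $x:=(A_s/\varepsilon)^{1/s}$, we have $N_\alpha\ln_+(A_s/\varepsilon)=sN_\alpha\ln_+x\le s(x+N_\alpha\ln N_\alpha)$. In view of (7.6), (7.5) follows with $\gamma:=\gamma_0+1$. $\square$

**Corollary 7.3.** *Under the assumptions of Theorem 7.2,*

$$
\sup_\ell\,(\#\mathcal T_\ell)^sE_\ell\le C_{s,\alpha}A_s,\qquad\limsup_{\ell\to\infty}\,(\#\mathcal T_\ell)^s\eta_\ell\le C_s'A_s. \tag{7.10}
$$

*Both constants are independent of the data, $C_s'$ is independent of $\alpha$ and $\beta$, and $C_{s,\alpha}$ grows at most polynomially in $1/\alpha$. If $n=2$, then $A_{1/2}\lesssim\|g\|_0<\infty$, so that (7.10) holds with $s=1/2$ for all data.*

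*Proof.* If some $\Delta_\ell$ vanishes, then $E_j=\eta_j=0$ for all $j\ge\ell$. We therefore consider only indices with $\Delta_\ell>0$.

For $j<\ell$ we have $\Delta_\ell\le\Delta_j\lesssim\kappa^2\eta_j^2$. Thus (7.5) applies with $\varepsilon=c\kappa^{-1}\Delta_\ell^{1/2}$ for a constant $c>0$. Since $\Delta_\ell^{1/2}\le A_s$, it gives

$$
\#\mathcal T_\ell\le C_s\big((\kappa/c)^{1/s}+\alpha^{-\gamma}\big)\big(A_s/\Delta_\ell^{1/2}\big)^{1/s}.
$$

With (4.9), this is the first bound in (7.10).

For the second bound we may assume that all $\Delta_j$, and hence all $\eta_j$, are positive. If $j<\ell$ both lie outside $X$, then $\eta_\ell\lesssim\eta_j$ by (6.2). As $X$ is finite and $\eta_\ell\to0$, (7.5) applies with $\varepsilon=c\eta_\ell$ for a constant $c>0$ and all large $\ell$. Multiply by $\eta_\ell^{1/s}$ and let $\ell\to\infty$.

Finally, let $n=2$. There is $r\in(1,2]$ such that $S$ maps $L^2(\Omega)$ boundedly into $W^{2,r}(\Omega)$ [17]. For $\phi\in W^{2,r}(\Omega)\cap H_0^1(\Omega)$ and $N\ge1$, there is $\mathcal T\in\mathbb T$ with $\#\mathcal T\lesssim N$ and $|\phi-R_{\mathcal T}\phi|_1\lesssim N^{-1/2}\|\phi\|_{W^{2,r}(\Omega)}$ [3, 26].

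Take the overlay of such meshes for the two components of $w(g)$ and of a uniform mesh of width comparable to $N^{-1/2}$. It satisfies $\#\mathcal T\lesssim N$ and $\Delta_{\mathcal T}\lesssim N^{-1}\|g\|_0^2$. Hence $N(\lambda)\lesssim1+\|g\|_0^2/\lambda^2$. Since $\Delta_0^{1/2}\lesssim\|g\|_0$, we obtain $A_{1/2}\lesssim\|g\|_0$. $\square$
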